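# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF KULLBACK-LEIBLER AVERAGING OF LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives a short, self-contained proof of the theorem of Zhang, Zou and Carroll (2015) that their Kullback-Leibler weights asymptotically attain the smallest squared error loss. The setting is theirs: linear candidate estimators of bounded norm, independent errors with bounded higher moments, a mean vector of bounded average square, a growth condition on the candidate risks, and regularity conditions on the variance estimator. The customary argument shows that loss and risk are uniformly equivalent, which involves all pairs of candidate models. We omit this step and bound the loss from below by a tangent plane, so that one union bound over single models suffices. The growth condition is thereby weakened by a factor equal to the number of models. Under the corresponding conditions, the argument also covers heteroscedastic errors.

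*Key words and phrases:* Asymptotic optimality, convexity, Kullback-Leibler distance, Mallows' criterion, model averaging.

## 1. Introduction

Asymptotic optimality is the usual justification for a data-driven choice of model averaging weights. It says that the loss at the chosen weights, divided by the smallest loss over all weights, tends to one in probability. Building on Li (1987), Hansen (2007) established this property for Mallows model averaging (MMA) with nested models and discrete weights. Wan, Zhang and Zou (2010) allowed non-nested models and continuous weights. Zhang, Zou and Carroll (2015), hereafter ZZC, derived a criterion from the Kullback-Leibler (KL) distance, and their Theorem 2 gives its asymptotic optimality for general linear estimators.

The standard proof in this setting is that of Wan, Zhang and Zou (2010). It first shows that a linear form and a quadratic form in the errors are uniformly negligible relative to the risk. It then shows that the ratio of loss to risk tends uniformly to one, by expanding the loss over all pairs of the $S$ candidate models and treating two further families of forms. Each of the four families needs a union bound and an inequality of Whittle (1960), and the pairs put an extra factor $S$ into the assumptions. ZZC adopt these assumptions. Their own proof is in a supplement that we have not seen, so our comparisons are with the standard proof.

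Later work has taken other routes under other conditions. For least squares estimators, Zhang (2021) required $S^2$ to be small relative to the minimum risk. McAlinn and Takanashi (2019) passed from pointwise to uniform convergence by a convexity lemma, which concerns a parameter of fixed dimension. Oracle inequalities for affine estimators were obtained by Bellec (2018) under Gaussian errors, and by Peng (2026) under sub-Gaussian errors using chaining. For least squares estimators under fourth moments, Peng (2025) removed the extra factor $S$ for optimality in *risk*. For optimality in *loss*, he lists the conditions of Wan, Zhang and Zou (2010) and Zhang (2021) as the mildest known.

Our observation is that loss and risk need not be shown to be equivalent. Apart from a term free of the weights, the criterion differs from the loss by an affine function of the weights, and it is enough that the loss dominate this function. The loss lies above its tangent planes, and one affine function dominates another on the simplex as soon as it does so at the $S$ vertices. The only new step is the choice of the point of tangency. Reduction to vertices is familiar in aggregation (Juditsky and Nemirovski (2000), Bellec (2018)), and Mendelson (2015) advocated lower bounds in place of two-sided concentration in another context.

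Section 2 states the theorem and the two lemmas behind it. Section 3 treats heteroscedastic errors, and Section 4 concludes. The assumptions are listed in the Appendix, and complete proofs follow it as Supplementary Material. They use nothing beyond the inequalities of Hölder, Minkowski and Markov.

## 2. Asymptotic Optimality of the KL Weights

Let $y=\mu+e$, where $\mu\in\mathbb R^n$ is nonrandom and $e_1,\ldots,e_n$ are independent with mean zero and a fixed variance $\sigma^2>0$. The $s^{th}$ candidate estimator of $\mu$ is $P_{(s)}y$, with $P_{(s)}$ a nonrandom $n\times n$ matrix. The number $S$ of candidates may grow with $n$. Let $\mathcal W=\{w\in[0,1]^S:\sum_s w_s=1\}$, with vertices $w_1^0,\ldots,w_S^0$, and put

$$
P(w)=\sum_{s=1}^S w_sP_{(s)},\qquad r(w)=P(w)y-\mu .
$$

The loss, the risk and the minimum risk are

$$
L_n(w)=\|r(w)\|^2,\qquad R_n(w)=E\{L_n(w)\},\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w).
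$$

Let $\widehat\sigma^2$ be a variance estimator that does not involve $w$, and write $\partial\widehat\sigma^2/\partial y=\widehat Ty$. The weight vector $w^*$ of ZZC is any minimizer over $\mathcal W$ of

$$
\mathcal B^*(w)=\|y-P(w)y\|^2+2\widehat\sigma^2\,\mathrm{trace}\{P(w)\}-2y^{\mathrm T}P^{\mathrm T}(w)\widehat Ty. \tag{2.1}
$$

Limits are taken as $n\to\infty$.

**Theorem 1.** *Under Assumptions* (A.1′) *and* (A.2)−(A.5) *in the Appendix,*

$$
L_n(w^*)\Big\{\inf_{w\in\mathcal W}L_n(w)\Big\}^{-1}=1+o_p(1).
$$

Assumption (A.1′) is ZZC's Assumption (A.1) with the factor $S$ deleted, and the other assumptions are unchanged. Hence Theorem 1 contains their Theorem 2.

Call a random variable *quadratic* if it is a polynomial in $e$ of degree at most two with nonrandom coefficients, and let $\nabla$ denote the gradient in $e$. We need one moment bound.

**Lemma 1.** *Suppose that $\max_iE(e_i^{4G})\le\kappa_1$ for a positive integer $G$. There is a constant $C$, depending only on $G$, $\kappa_1$ and $\sigma^2$, such that every quadratic $f$ satisfies*

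$$
E(f-Ef)^{2G}\le C\,(E\|\nabla f\|^2)^G .
$$

This is a restatement of the inequalities of Whittle (1960). We prove it so that no part of the work is left to a citation. The gradient form spares us from splitting the loss into bias and variance terms.

The second lemma says that an affine function dominated in mean by the risk is dominated by twice the loss.

**Lemma 2.** *Suppose that Assumptions* (A.1′) *and* (A.2) *hold. For each $n$, let $a(w)=\sum_sw_sa_s$, where each $a_s$ is quadratic. If, for a constant $K$ free of $n$,*

$$
|E\{a(w)\}|\le R_n(w)\ \ (w\in\mathcal W),\qquad E\|\nabla a_s\|^2\le KR_n(w_s^0)\ \ (1\le s\le S),
$$

*then* $\Pr\{|a(w)|\le 2L_n(w)\text{ for all }w\in\mathcal W\}\to1$.

The idea is to take the tangent plane of $2L_n-a$ at the nonrandom point that minimizes its expectation. The mean of this plane is at least $\xi_n$ on all of $\mathcal W$, while its fluctuation at the $s^{th}$ vertex is of order $R_n^{1/2}(w_s^0)$. Theorem 1 follows by applying Lemma 2 to each of the three terms by which (2.1) differs from $\|e\|^2+L_n(w)$.

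**Remark 1.** If $G=1$, and $\xi_n$ and all candidate risks are of exact order $n$, then (A.1) requires $S=o(n^{1/2})$, whereas (A.1′) requires only $S=o(n)$.

**Remark 2.** Assumptions (A.3) and (A.5) are used only for the last term of (2.1), and (A.2) is automatic for orthogonal projections. The MMA criterion and ZZC's least squares criterion $\mathcal C^*(w)$ both have the form (2.1) without its last term. For least squares candidates, they are therefore asymptotically optimal in loss under (A.1′) and (A.4), the latter applied to their respective variance estimators.

## 3. Asymptotic Optimality under Heteroscedastic Errors

Now let the independent errors have a diagonal covariance matrix $\Omega$, estimated by an invertible diagonal matrix $\widehat\Omega$. Write $(\partial\widehat\Omega_{11}/\partial y_1,\ldots,\partial\widehat\Omega_{nn}/\partial y_n)^{\mathrm T}=\widehat Ay$. ZZC take $\widehat w_{\rm hetero}$ to minimize over $\mathcal W$

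$$
\mathcal D^*(w)=\{y-P(w)y\}^{\mathrm T}\widehat\Omega^{-1}\{y-P(w)y\}+2\,\mathrm{trace}\{P(w)\}-2y^{\mathrm T}P^{\mathrm T}(w)\widehat\Omega^{-1}\widehat Ay .
$$

The loss is $L_{{\rm hetero},n}(w)=r^{\mathrm T}(w)\Omega^{-1}r(w)$. Its expectation is $R_{{\rm hetero},n}(w)$, with infimum $\xi_{{\rm hetero},n}$ over $\mathcal W$.

**Theorem 2.** *Under Assumptions* (A.2), (A.3), (B.1′), (B.2), (B.3) *and* (B.5) *in the Appendix,*

$$
L_{{\rm hetero},n}(\widehat w_{\rm hetero})\Big\{\inf_{w\in\mathcal W}L_{{\rm hetero},n}(w)\Big\}^{-1}=1+o_p(1).
$$

**Remark 3.** This corresponds to Theorem 4 of ZZC, and their Assumption (B.4) is not needed. Their printed statement omits (B.1), although it appears in their appendix, and we use its weaker form (B.1′). Some such condition is necessary. Take normal errors, $\widehat\Omega=\Omega=I_n$, $\widehat A=0$, $\mu=(1,1,0,\ldots,0)^{\mathrm T}$, $S=2$, $P_{(1)}=0$ and $P_{(2)}=\mathrm{diag}(1,0,\ldots,0)$. All of the other assumptions hold. On the event $y_1>2$, whose probability is free of $n$, the second model receives weight $1-y_1^{-2}$. The resulting loss exceeds $5/4$, while the minimum loss is $1$.

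## 4. Concluding Remarks

We have proved the optimality theorem of ZZC from one moment inequality and one union bound. The uniform comparison of loss with risk and the expansion over pairs of models have both disappeared, and with them the factor $S$ in the growth condition.

The argument relies on a convex quadratic loss and on candidates that are linear in $y$. Like (A.1), Assumption (A.1′) forces $\xi_n\to\infty$, so it does not cover a correctly specified least squares candidate of fixed dimension. We do not claim that (A.1′) is the weakest possible condition.

## Appendix: Assumptions

The labels follow ZZC, and $\lambda_{\max}(\cdot)$ is the largest singular value. The minimum risks are understood to be positive.

**Assumption A.1′.** There are a fixed integer $G\ge1$ and a constant $\kappa_1$ with $\max_iE(e_i^{4G})\le\kappa_1$ and $\xi_n^{-2G}\sum_{s=1}^SR_n^G(w_s^0)=o(1)$.

**Assumption A.2.** $\max_s\lambda_{\max}(P_{(s)})=O(1)$.

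**Assumption A.3.** $\|\mu\|^2=O(n)$.

**Assumption A.4.** $|\widehat\sigma^2-\sigma^2|\,\tau_n=o_p(1)$, where $\tau_n=\sup_{w\in\mathcal W}|\mathrm{trace}\{P(w)\}|/R_n(w)$.

**Assumption A.5.** $n\lambda_{\max}(\widehat T)/\xi_n=o_p(1)$.

ZZC's Assumption (A.1) has $S\xi_n^{-2G}\sum_sR_n^G(w_s^0)=o(1)$ in place of the limit in (A.1′). The next four assumptions concern Section 3.

**Assumption B.1′.** Assumption (A.1′) holds with $R_{{\rm hetero},n}$ and $\xi_{{\rm hetero},n}$ in place of $R_n$ and $\xi_n$.

**Assumption B.2.** All $\Omega_{ii}$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**Assumption B.3.** $n\max_i|\widehat\Omega_{ii}-\Omega_{ii}|^2/\xi_{{\rm hetero},n}=o_p(1)$.

**Assumption B.5.** $n\lambda_{\max}(\widehat A)/\xi_{{\rm hetero},n}=o_p(1)$.

Again, ZZC's Assumption (B.1) is (B.1′) with an extra factor $S$.

## Supplementary Material: Proofs

Below, $C$ denotes constants free of $n$, $s$ and $w$. By the triangle inequality, (A.2) gives $\lambda_{\max}\{P(w)\}\le C$ on $\mathcal W$.

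### S1. Proof of Lemma 1

Let $p=2G$, and let $\|\cdot\|_p$ be the $L^p$ norm. Suppose that $X,D\in L^p$ and $E(D\mid X)=0$. Put $x=\|X\|_p$, $d=\|D\|_p$ and $m=(x^2+2^pd^2)^{1/2}$, so that $x,d\le m$. In the binomial expansion of $E(X+D)^p$ the term linear in $D$ vanishes, and Hölder's inequality gives

$$
E(X+D)^p\le x^p+\sum_{k=2}^p\binom pk x^{p-k}d^k\le(x^2+2^pd^2)\,m^{p-2}=m^p .
$$

That is, $\|X+D\|_p^2\le\|X\|_p^2+2^p\|D\|_p^2$. By induction, martingale differences $D_i$ satisfy

$$
\Big\|\sum_iD_i\Big\|_p^2\le2^p\sum_i\|D_i\|_p^2. \tag{S1.1}
$$

(This inequality is known; Rio (2009) has the better constant $p-1$.)

Write $f=f_0+b^{\mathrm T}e+e^{\mathrm T}Ae/2$ with $A$ symmetric. Then $f-Ef$ is the sum of the usual martingale differences

$$
D_i=e_i\Big(b_i+\sum_{j<i}A_{ij}e_j\Big)+\tfrac12A_{ii}(e_i^2-\sigma^2).
$$

By (S1.1), $\|\sum_{j<i}A_{ij}e_j\|_p^2\le C\sum_jA_{ij}^2$. Since $e_i$ is independent of this sum, and $\|e_i\|_p$ and $\|e_i^2-\sigma^2\|_p$ are bounded, we get $\|D_i\|_p^2\le C(b_i^2+\sigma^2\sum_jA_{ij}^2)$. A second use of (S1.1) yields

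$$
\|f-Ef\|_p^2\le C\Big(\|b\|^2+\sigma^2\sum_{i,j}A_{ij}^2\Big)=C\,E\|b+Ae\|^2=C\,E\|\nabla f\|^2 .\qquad\square
$$

### S2. Proof of Lemma 2

The hypotheses are unchanged when $a$ is replaced by $-a$, so it suffices to show that $a\le2L_n$ on $\mathcal W$ with probability tending to one. Let $u$ minimize the nonrandom function $\phi=2R_n-Ea$ over $\mathcal W$. Since $R_n\le\phi\le3R_n$,

$$
\xi_n\le R_n(u)\le\phi(u)\le3\xi_n. \tag{S2.1}
$$

The tangent plane of $2L_n-a$ at $u$ is

$$
F(w)=4r^{\mathrm T}(u)r(w)-2L_n(u)-a(w)=2L_n(w)-a(w)-2\|r(w)-r(u)\|^2 .
$$

The first expression shows that $F(w)=\sum_sw_sF_s$, where $F_s=F(w_s^0)$ is quadratic. The second shows that $F\le2L_n-a$. It is therefore enough that all $F_s$ be nonnegative.

Taking expectations, $EF$ is the tangent plane of $\phi$ at $u$. As $u$ minimizes $\phi$ over a convex set, the derivative of $\phi$ at $u$ in the direction $w_s^0-u$ is nonnegative. Hence

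$$
EF_s\ge\phi(u)\ge\xi_n .
$$

By the product rule,

$$
\nabla F_s=4P_{(s)}^{\mathrm T}r(u)+4P^{\mathrm T}(u)\{r(w_s^0)-r(u)\}-\nabla a_s .
$$

So (A.2) and (S2.1) give $E\|\nabla F_s\|^2\le C\{R_n(u)+R_n(w_s^0)\}\le CR_n(w_s^0)$. By Markov's inequality, Lemma 1 and (A.1′),

$$
\Pr\Big(\min_sF_s<0\Big)\le\sum_{s=1}^S\frac{E(F_s-EF_s)^{2G}}{\xi_n^{2G}}\le C\xi_n^{-2G}\sum_{s=1}^SR_n^G(w_s^0)\to0 .\qquad\square
$$

### S3. Proof of Theorem 1

Let $c(w)=\sigma^2\mathrm{trace}\{P(w)\}-e^{\mathrm T}r(w)$. Since $y-P(w)y=e-r(w)$,

$$
\mathcal B^*(w)-\|e\|^2-L_n(w)=2\big[c(w)+(\widehat\sigma^2-\sigma^2)\mathrm{trace}\{P(w)\}-y^{\mathrm T}P^{\mathrm T}(w)\widehat Ty\big]. \tag{S3.1}
$$

We have $E\{c(w)\}=0$ and $\nabla c(w)=-r(w)-P^{\mathrm T}(w)e$. Also $E\|P^{\mathrm T}(w)e\|^2=E\|P(w)e\|^2\le R_n(w)$, so $E\|\nabla c(w)\|^2\le4R_n(w)$.

Fix $\varepsilon>0$. Lemma 2 applies to $c(w)/\varepsilon$, and to the nonrandom functions $\mathrm{trace}\{P(w)\}/\tau_n$ and $\xi_n$. Thus, with probability tending to one, for all $w\in\mathcal W$,

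$$
|c(w)|\le2\varepsilon L_n(w),\qquad|\mathrm{trace}\{P(w)\}|\le2\tau_nL_n(w),\qquad\xi_n\le2L_n(w). \tag{S3.2}
$$

(The middle inequality is trivial if $\tau_n=0$.) On this event, (S3.1) and (A.2) give

$$
\rho_n\equiv\sup_{w\in\mathcal W}\frac{|\mathcal B^*(w)-\|e\|^2-L_n(w)|}{L_n(w)}\le4\varepsilon+4|\widehat\sigma^2-\sigma^2|\tau_n+\frac{C\lambda_{\max}(\widehat T)\|y\|^2}{\xi_n}.
$$

By (A.3), $\|y\|^2=O_p(n)$, so the right side is $4\varepsilon+o_p(1)$ by (A.4) and (A.5). As $\varepsilon$ is arbitrary, $\rho_n=o_p(1)$. Finally, $\mathcal B^*(w^*)\le\mathcal B^*(w)$ for every $w$ implies

$$
(1-\rho_n)L_n(w^*)\le(1+\rho_n)\inf_{w\in\mathcal W}L_n(w). \tag{S3.3}
$$

The ratio in the theorem is at least one, so the result follows. $\square$

### S4. Proof of Theorem 2

Abbreviate $L=L_{{\rm hetero},n}$ and $\xi=\xi_{{\rm hetero},n}$. Multiplying the model by $\Omega^{-1/2}$ gives errors $\widetilde e=\Omega^{-1/2}e$ of unit variance and candidate matrices $\Omega^{-1/2}P_{(s)}\Omega^{1/2}$ with unchanged traces. The estimation error becomes $\widetilde r(w)=\Omega^{-1/2}r(w)$, and $L(w)=\|\widetilde r(w)\|^2$.

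By (B.1′), (B.2) and (A.2), the new model satisfies (A.1′) and (A.2), which are all that (S3.2) requires. Hence $\widetilde c(w)=\mathrm{trace}\{P(w)\}-\widetilde e^{\mathrm T}\widetilde r(w)$ satisfies $\sup_w|\widetilde c(w)|/L(w)=o_p(1)$, and $L\ge\xi/2$ on $\mathcal W$ with probability tending to one.

Put $\Delta=\Omega\widehat\Omega^{-1}-I_n$. Assumptions (A.2), (A.3) and (B.2) give $\xi=O(n)$. By (B.3), $\max_i|\widehat\Omega_{ii}-\Omega_{ii}|=o_p\{(\xi/n)^{1/2}\}=o_p(1)$. It follows from (B.2) that $\lambda_{\max}(\widehat\Omega^{-1})=O_p(1)$ and $\lambda_{\max}(\Delta)=o_p\{(\xi/n)^{1/2}\}$. Now

$$
\begin{aligned}
\mathcal D^*(w)-e^{\mathrm T}\widehat\Omega^{-1}e-L(w)={}&2\widetilde c(w)+\widetilde r^{\mathrm T}(w)\Delta\widetilde r(w)-2\widetilde e^{\mathrm T}\Delta\widetilde r(w)\\
&-2y^{\mathrm T}P^{\mathrm T}(w)\widehat\Omega^{-1}\widehat Ay .
\end{aligned}
$$

When $L\ge\xi/2$, the last three terms divided by $L(w)$ are together bounded in absolute value, uniformly in $w$, by

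$$
\lambda_{\max}(\Delta)+2\lambda_{\max}(\Delta)\|\widetilde e\|(2/\xi)^{1/2}+C\lambda_{\max}(\widehat\Omega^{-1})\lambda_{\max}(\widehat A)\|y\|^2/\xi .
$$

This is $o_p(1)$ by the preceding rates and (B.5), since $\|\widetilde e\|^2$ and $\|y\|^2$ are $O_p(n)$. The proof ends as in (S3.3). $\square$
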